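# Universality and Worst-Case Convergence of Least-Squares Spline Fitting on Images with Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Cao and Zhang proved that least-squares progressive iterative approximation (LSPIA) converges even when holes in the data make the fitting system singular. We study how far this result can be made quantitative. Consider uniform B-spline patches or solids of fixed degree with $n$ control points, a fixed rational number $r$ of pixels per knot span, and an arbitrary set of missing pixels. The worst-case number of iterations needed to halve the error is bounded for $r<1$, is $O(n^2)$ for $r=1$, and is $e^{\Theta(n)}$ for every $r>1$. The lower bound persists for all symmetric weight matrices with $o(n^2)$ nonzero entries. Moreover, for $r>1$, the choice of missing pixels alone can encode any integer linear system, with a polynomial change in conditioning. For bicubic T-splines on a mesh with one large face and few visible pixels, the encoding has size linear in the number of nonzero entries times their bit length.

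## 1. Introduction

Fitting a spline to an image is one of the most regular least-squares problems in geometric modeling: the data lie on a lattice, and the basis functions are local. When pixels are missing, the system may become singular. LSPIA [2, 3] is a simple iterative method for such problems, and in Ref. [1] it was proved to converge in the singular case, with images with holes and trivariate solids as the motivating applications. No rate was given there. It is natural to ask whether the regularity of an image yields a good rate, either for LSPIA or for a method that replaces it.

In this paper, we show that it does not for LSPIA, and that any fast replacement would be a fast solver for general linear systems. Fix the degree, take uniform knots and a fixed rational number $r$ of pixels per knot span, and allow any set of pixels to be missing.

* **Convergence.** For patches and solids with $n$ control points, the worst-case iteration count jumps from at most $O(n^2)$ to $e^{\Theta(n)}$ as soon as $r>1$. No symmetric weight matrix with $o(n^2)$ nonzero entries avoids this.
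* **Universality.** For $r>1$, every integer matrix occurs as a fitting matrix, up to an identity block and polynomially conditioned changes of coordinates. Suppose the matrix has order $k$ and $s$ nonzero entries of polynomial size. Up to logarithmic factors, $k^2$ control points suffice for a patch, and $s^{3/2}$ for a solid. For a bicubic T-spline on a particular mesh, $s$ suffice.

The progressive-iterative approximation method [4] was extended to least-squares fitting by T-splines [3] and B-splines [2]. It was later identified with gradient descent [5] and accelerated by Chebyshev step sizes [6]. The linear rates in these works depend on the least nonzero singular value, whose worst case over holes we determine. Fitting on a grid restricted to a domain has been treated by solvers that exploit the small size of the boundary [7], and local preconditioners have been developed for cut cells [8]. That univariate spline interpolation is ill-conditioned at unsuitable sites is classical [9].

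The closest work is that of Kyng and Zhang [10]. They showed that two-commodity Laplacians, truss matrices and total variation matrices are as hard as general linear systems, whereas ordinary Laplacians can be solved in nearly linear time [11]. Their reductions choose a graph and its weights. In our B-spline results, the knots, lattice and coefficients are all prescribed, and only one bit per pixel is chosen. We also use three standard devices: crossing two signals by three additions [12], three-dimensional graph layout [13], and Boolean sum interpolation [14].

The paper is organized as follows. Section 2 contains the constructions and the theorems. Section 3 works out a bicubic example, and Section 4 concludes.

## 2. The iterative format and its worst-case analysis

Fix a degree $p\ge1$, a dimension $d\in\{2,3\}$ and a rational number $r>0$. Constants may depend on $p,d,r$. Let $\varphi_i$ be the B-spline with knots $i,i+1,\dots,i+p+1$. On $[0,N]^d$, the tensor products of these functions give a patch or solid with $n=(N+p)^d$ control points.

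The *pixels* are the points of $(r^{-1}\mathbb Z)^d$ in the domain. A *mask* is a nonempty set of pixels, called *visible*. Let $A$ be the collocation matrix at the visible pixels, and $Q$ the vector of their scalar values. Norms are Euclidean unless marked otherwise, and $\sigma(A)$ is the least nonzero singular value of $A$.

We consider the iterative format
$$P^{(l+1)}=P^{(l)}+WA^T(Q-AP^{(l)}),\tag{1}$$
where $W$ is symmetric. LSPIA, as in Ref. [1], takes $W=\Lambda$, the diagonal matrix of reciprocal column sums of $A$. We give weight zero to a zero column. If $P^*$ is any least-squares solution, then
$$A(P^{(l)}-P^*)=(I-AWA^T)^lA(P^{(0)}-P^*).$$
The *halving time* $\tau(A,W)\le\infty$ is the least $l$ such that $\|A(P^{(l)}-P^*)\|\le\frac12\|A(P^{(0)}-P^*)\|$ for all $Q$ and $P^{(0)}$.

**Remark 1.** The eigenvalues of $A\Lambda A^T$ lie in $[0,1]$, by [1, Lemma 1]. The column sums of $A$ are bounded, so $A\Lambda A^T\succeq cAA^T$ for a constant $c>0$. Hence
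$$\tau(A,\Lambda)=O(1+\sigma(A)^{-2}).\tag{2}$$

We say that a matrix $A$ *simulates* a matrix $M$ with *loss* $\Gamma$ if
$$A=U\begin{pmatrix}M&0\\0&I\end{pmatrix}V,\tag{3}$$
where $U$ is invertible, $V$ has full row rank, and the singular values of $U$ and $V$ lie in $[\Gamma^{-1},\Gamma]$. Simulations compose, and their losses multiply. The middle factor equals $U^{-1}AV^+$ and has the same rank as $A$, so
$$\sigma(A)\ge\Gamma^{-2}\min\{1,\sigma(M)\}.\tag{4}$$

We write the rows of a matrix as linear forms in its unknowns. The theorems rest on six lemmas.

**Lemma 1.** *Let $A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&L\end{pmatrix}$, where $L$ is triangular and nonsingular. Then $A$ simulates $M=A_{11}-A_{12}L^{-1}A_{21}$, with loss polynomial in $\|A\|$ and $\|L^{-1}\|$.*

**Proof:** In Eq. (3), take
$$U=\begin{pmatrix}I&A_{12}L^{-1}\\0&I\end{pmatrix},\qquad V=\begin{pmatrix}I&0\\A_{21}&L\end{pmatrix}.\qquad\Box$$

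In this situation, we say that the rows $(A_{21}\ L)$ *define* the auxiliary unknowns. One obtains $M$ by setting these rows to zero and substituting into the others.

From now on, $M$ is an integer matrix without zero rows or columns. It has at most $k$ rows and columns and $s$ nonzero entries, all of modulus less than $2^h$. A system is *elementary* if its rows have the forms
$$v,\qquad v-v',\qquad v_3-v_1-v_2,$$
no two rows involve the same set of unknowns, and each unknown occurs in at most three rows. The following normalization is standard (compare [10]).

**Lemma 2.** *With loss $(k2^h)^{O(1)}$, the matrix $M$ is simulated by a $0/1$ matrix with $O(kh)$ rows and columns, and also by an elementary system with $O(sh)$ rows and columns.*

**Proof:** For each unknown $y_0$ of $M$, introduce the rows
$$y_j+y_j',\qquad y_j+y_j'',\qquad y_j'+y_j''+y_{j+1},\qquad 0\le j<h.$$
They define $y_j=2^jy_0$ and $y_j'=-2^jy_0$. By binary expansion, each row of $M$ is a sum of distinct unknowns of these kinds. This gives a $0/1$ matrix with $O(sh)$ ones. Lemma 1 applies, and the entries of $L^{-1}$ have modulus at most $2^h$.

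Next, copy each unknown of the $0/1$ matrix along a binary tree, with one new leaf for each one in its column. For each row, add the corresponding leaves one at a time, and put a row of the form $v$ on the final sum. The result is elementary. Lemma 1 applies again, and the entries of $L^{-1}$ are $0,\pm1$. $\Box$

We will use the Schoenberg–Whitney theorem in the following form [15]. For $i_1<\dots<i_m$ and $x_1<\dots<x_m$, the matrix $(\varphi_{i_\mu}(x_\nu))$ is nonsingular if and only if every *offset* $x_\nu-i_\nu$ lies in $(0,p+1)$.

The next lemma is univariate, and it is where $r>1$ is needed.

**Lemma 3.** *Let $r>1$. There are integers $T\ge1$ and $w\ge0$ such that, for every $K\ge1$, the interval $[0,KT+w]$ contains a set $X$ of pixels, distinct pixels $a_0,\dots,a_K\in X$ (the nodes), and distinct pixels $b_1,\dots,b_K\notin X$, with these properties.*

*(a) The collocation matrix $B$ of $\varphi_{-p},\dots,\varphi_{KT+w-1}$ at $X$ is square, and $\|B\|,\|B^{-1}\|=O(1)$. No B-spline is nonzero at two nodes.*

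*(b) There are numbers $e_j,g_j$, with moduli between two positive constants, such that every spline $f$ satisfies*
$$f(b_j)=e_j\big(g_{j-1}f(a_{j-1})-g_jf(a_j)\big)+\rho_j(f).\tag{5}$$
*Here $\rho_j(f)$ is a combination, with bounded coefficients, of the values of $f$ at the points of $X\setminus\{a_0,\dots,a_K\}$ within distance $O(1)$ of $b_j$.*

**Proof:** Choose a positive integer $q$ with $qr\in\mathbb Z$, and put $w=(p-1)q$ and $T=(2p-1)q$. Every multiple of $q$ is a pixel. Since $r>1$, every open knot span contains a pixel. The argument has three parts.

(1) *Windows.* The $j$th window is $[jT,jT+w]$. In it, select the $p$ multiples of $q$ and one pixel from each of the $w$ open spans. One of these $w+p$ pixels will be the node $a_j$.

Exactly $w+p$ B-splines do not vanish on the window, namely $\varphi_{jT-p},\dots,\varphi_{jT+w-1}$, and different windows have different B-splines. Match them with the selected pixels in increasing order. The multiples of $q$ have offsets $p,p-1,\dots,1$, and the other pixels have offsets in $(1,p)$. Thus, all offsets but the first are less than $p$, and all but the last are greater than $1$.

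(2) *Links.* Consider windows $0$ and $1$. The B-splines $\varphi_w,\dots,\varphi_{T-p-1}$ are supported between them. Select one pixel in each span $(i,i+1)$, $w\le i\le T-p$, and call the last one $b_1$. Match the others with those B-splines, so that their offsets lie in $(0,1)$.

By the Schoenberg–Whitney theorem, interpolation on $[0,T+w]$ at the selected pixels other than $b_1$ is uniquely solvable. Therefore,
$$f(b_1)=\alpha f(a_0)+\beta f(a_1)+\rho_1(f).$$

We claim that $\alpha\beta\ne0$, whichever window pixels are the nodes. Replace $a_0$ by $b_1$ and match again in increasing order. The offsets of the pixels between $a_0$ and $b_1$ increase by one and remain below $p+1$, while $b_1$ has offset in $(1,2)$. The new interpolation problem is nonsingular, so $\alpha\neq0$.

Now replace $a_1$ by $b_1$ instead. The offsets of the pixels between $b_1$ and $a_1$ decrease by one and remain positive, while $b_1$ has offset in $(0,1)$. So $\beta\ne0$.

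(3) *Balancing.* Fix one window pattern, including its node, and allow also its mirror image. Fix one pattern of pixels between windows, as in Part (2). Use its mirror image between two mirrored windows, and use it unchanged otherwise. The reflections involved preserve knots and pixels.

There are then four kinds of links. Let $X$ consist of all selected pixels except the $b_j$. Each spline coefficient is recovered from one of four fixed local systems, which proves (a).

Let $\alpha_j,\beta_j$ be the coefficients of the $j$th link. Eq. (5) holds with
$$g_0=1,\qquad g_j=-g_{j-1}\beta_j/\alpha_j,\qquad e_j=\alpha_j/g_{j-1}.$$
It remains to keep $|g_j|$ bounded above and below. Reflection interchanges $\alpha$ and $\beta$. Hence we can call the two window patterns *rising* and *falling*, so that $|\beta/\alpha|\ge1$ between two rising windows and $|\beta/\alpha|\le1$ between two falling ones. Make window $j$ rising if $|g_{j-1}|\le1$, and falling otherwise.

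Let $\kappa$ bound $|\beta/\alpha|^{\pm1}$ for all four links. If $|g_{j-1}|\le1$ or $|g_j|\le1$, then $|g_{j+1}|\le\kappa^2$. Otherwise, windows $j$ and $j+1$ are falling, and $|g_{j+1}|\le|g_j|$. By induction $|g_j|\le\kappa^2$, and in the same way $|g_j|\ge\kappa^{-2}$. $\Box$

A *grid system* has one unknown $c_z$ for each $z\in\{0,\dots,K\}^d$. Its rows belong to distinct vertices, unit edges and unit squares of this grid. Up to sign, they have the respective forms
$$c_z,\qquad c_z-c_{z'},\qquad c_{00}+c_{11}-c_{01}-c_{10},$$
where the last subscripts label the corners of the square. To *pin* an unknown is to define it as zero by a row containing only that unknown.

**Lemma 4.** *Let $r>1$ and $N\ge KT+w$. Every grid system $G$ on $\{0,\dots,K\}^d$ is simulated with loss $O(1)$ by the collocation matrix of a mask.*

**Proof:** A face of the grid is a product of sets $\{j\}$ and $\{j-1,j\}$. Assign to it the pixel whose corresponding coordinates are $a_j$ and $b_j$. The mask consists of the pixels assigned to the rows of $G$, together with $X^d\setminus\{a_0,\dots,a_K\}^d$.

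Discard the zero columns belonging to B-splines that vanish on $[0,KT+w]^d$. Use the spline values on $X^d$ as coordinates, and put
$$c_z=g_{z_1}\cdots g_{z_d}\,f(a_{z_1},\dots,a_{z_d}).$$
Applying Eq. (5) in each direction gives, after reordering,
$$A=\begin{pmatrix}D_1GD_2&E\\0&I\end{pmatrix}B^{\otimes d}.$$
Here $D_1,D_2$ are diagonal and bounded, with bounded inverses. The matrix $E$ has $O(1)$ bounded entries in each row and column. Lemma 1 completes the proof. $\Box$

**Lemma 5.** *With loss $(k2^h)^{O(1)}$, the matrix $M$ is simulated by a grid system with $d=2$ and $K=O(kh)$, and by one with $d=3$ and $K=O(\sqrt{sh})$.*

**Proof:** In both constructions, unused vertices are pinned.

(1) *The plane.* Take the $0/1$ matrix of Lemma 2. Replace each entry $\mu$ by a $3\times3$ tile of vertices, which will carry the values
$$\begin{matrix}0&x&0\\ y&x+y&y+\mu x\\ 0&x&0\end{matrix}$$
The bottom value $x$ and the left value $y$ are inputs, and the corners are pinned. The lower left square defines the center. The upper left square then defines the top value. The right value is defined by the lower right square if $\mu=0$, and by the edge from the center if $\mu=1$.

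Edges copy the inputs from the adjacent tiles. The inputs along the bottom of the array are the unknowns, and those along its left side are pinned. The rightmost values are then the entries of the matrix-vector product, and we put one further vertex row on each.

A unit right-hand side in one defining row changes its own tile by $O(1)$. Beyond that tile, it changes one vertical signal by $O(1)$, and each horizontal signal by $O(1)$. Thus $L^{-1}$ has bounded entries, and Lemma 1 applies.

(2) *Space.* Take the elementary system of Lemma 2. Its row-column incidence graph has $S=O(sh)$ vertices and degree at most three. By [13], every $S$-vertex graph of degree at most six can be drawn in a cubic grid of side $O(\sqrt S)$, with its edges as internally disjoint grid paths, in time $O(S^{3/2})$.

Magnify this drawing by a constant. Along each path, edge rows copy an unknown towards a row that uses it. For a row $v$, put a vertex row at the end of the path. For a row $v-v'$, let the two paths end at the ends of a unit edge, and use that edge.

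For a row $v_3-v_1-v_2$, use a unit square with one corner pinned. Lead $v_3$ to the opposite corner, and $v_1,v_2$ to the remaining corners. Three paths in space can be led past one another, and there are finitely many combinations of incoming directions, so this fits in a cube of fixed size. Lemma 1 applies, and the entries of $L^{-1}$ are $0,\pm1$. $\Box$

A T-mesh removes the cost of routing. Let $\mathcal T_R$ be the integer grid on $[-4,R+4]^2$, with everything inside the open square $(0,R)^2$ erased. It has $\Theta(R)$ vertices. Its bicubic blending functions are defined by the usual rule [16]: the local knots at a vertex are its own coordinates and the first two mesh lines met by each of the four axis-parallel rays. We divide these functions by their sum, and take the pixels $(\frac14\mathbb Z)^2$.

**Lemma 6.** *For some $R=O(sh)$, the matrix $M$ is simulated with loss $(k2^h)^{O(1)}$ by the collocation matrix of $\mathcal T_R$ at $O(R)$ pixels. This matrix has at most $32$ nonzero entries per row.*

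**Proof:** We simulate the elementary system of Lemma 2, using only pixels in $D=[2,R-2]^2$.

(1) *The spline space on $D$.* Let $\psi_1,\dots,\psi_4$ be the cubic B-splines on the knots $-3,-2,-1,0,R,R+1,R+2,R+3$. On $[0,R]$ they form a basis of the cubic polynomials.

The blending functions that do not vanish on $D$ belong to the vertices in $\{-1,0,R,R+1\}\times\{1,\dots,R-1\}$ and their transposes. They are
$$\psi_i(x)\varphi_j(y),\qquad\varphi_j(x)\psi_i(y),\qquad1\le i\le4,\quad-1\le j\le R-3.$$
On $D$ their sum is $2$, and at most $32$ of them are nonzero at any point.

Choose distinct integers $t_0,\dots,t_3\in[2,R-2]$, with cubic Lagrange polynomials $\ell_0,\dots,\ell_3$. Every T-spline $f$ on $D$ is a cubic in $x$ plus a cubic in $y$, with spline coefficients. It therefore equals its Boolean sum interpolant:
$$f(x,y)=\sum_\mu\ell_\mu(x)f(t_\mu,y)+\sum_\nu\ell_\nu(y)f(x,t_\nu)-\sum_{\mu,\nu}\ell_\mu(x)\ell_\nu(y)f(t_\mu,t_\nu).\tag{6}$$
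Take $R$ even, $t_2=R/2$ and $t_1+t_3=R$. Then $\ell=\ell_0$ satisfies $\ell(R-t)=-\ell(t)$.

(2) *Coordinates.* For each row $v_3-v_1-v_2$, introduce two auxiliary unknowns $v_1',v_2'$. Reserve for this row a quintuple $y_e=j+e/4$, $0\le e\le4$, with $j$ an integer, and also the mirrored quintuple $R-y_e$. Reserve an integer $t_v$ for each unknown $v$, including the auxiliary ones.

For suitable $R=O(sh)$, the quintuples and the points $t_v,t_\mu$ fit in $[2,R-2]$ at mutual distances at least $4$. Let $Y$ be their union, with the point $e=4$ omitted from each quintuple.

The values of $f$ on
$$\mathcal C=(\{t_0,\dots,t_3\}\times Y)\cup(Y\times\{t_0,\dots,t_3\})$$
can be prescribed freely. Indeed, univariate spline interpolation on $Y$ splits into independent problems with at most four points in one span, so it has a bounded right inverse. Interpolate the values on the vertical lines by $\sum_\mu\ell_\mu(x)f_\mu(y)$, with splines $f_\mu$. Then interpolate the remaining discrepancy on the horizontal lines by $\sum_\nu\ell_\nu(y)\tilde f_\nu(x)$. This correction vanishes on the vertical lines.

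The $\ell_\mu$ have coefficients $R^{O(1)}$ in the basis $\psi_i$. So evaluation on $\mathcal C$ has a right inverse of norm $R^{O(1)}$, and these values may be taken as the unknowns.

Make visible the pixel $(t_0,t_0)$ and all pixels of $\mathcal C$ with a coordinate in $\{t_1,t_2,t_3\}$. This pins their values. Rescale the remaining unknowns as
$$\eta_y=f(t_0,y)/\ell(y),\qquad\xi_x=-f(x,t_0)/\ell(x),\qquad x,y\in Y\setminus\{t_0,\dots,t_3\}.$$
By Eq. (6), the pixel $(x,y)$ now gives the row $\ell(x)\ell(y)(\eta_y-\xi_x)$. Thus one pixel can equate any $\eta_y$ with any $\xi_x$. The pixels $(t_0,y)$ and $(x,t_0)$ give multiples of $\eta_y$ and $\xi_x$.

(3) *Rows.* Identify $v$ with $\eta_{t_v}$, and define $\xi_{t_v}=v$ by the pixel $(t_v,t_v)$. Up to scaling, the rows $v$ and $v-v'$ are given by the pixels $(t_0,t_v)$ and $(t_{v'},t_v)$.

The fourth difference of $f(t_0,\cdot)$ vanishes on a quintuple. So the pixel $(t_0,y_4)$ gives, up to sign, the row
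$$\sum_{e=0}^3\gamma_e\eta_{y_e},\qquad\gamma_e=(-1)^e\binom4e\ell(y_e)\ne0.$$
The pixels $(y_4,t_0)$ and $(t_0,R-y_4)$ give the same linear form, up to sign, in $(\xi_{y_e})$ and $(\eta_{R-y_e})$. Using one pixel per entry, define these three quadruples to be
$$(v_1',0,v_1,0),\qquad(0,v_2',v_2,0),\qquad(v_1',v_2',v_3,0),$$
and pin the unused $\xi_{R-y_e}$. The three rows become
$$\gamma_0v_1'+\gamma_2v_1,\qquad\gamma_1v_2'+\gamma_2v_2,\qquad\gamma_0v_1'+\gamma_1v_2'+\gamma_2v_3.$$
The first two define $v_1',v_2'$, and the third then reduces to $\gamma_2(v_3-v_1-v_2)$.

All coefficients, and the reciprocals of all pivots and scaling factors, are at most $R^{O(1)}$ in modulus. Each chain of definitions has bounded length. Hence Lemma 1 gives loss $R^{O(1)}$. $\Box$

The lemmas combine into the first theorem.

**Theorem 1.** *Let $M$ be an integer matrix without zero rows or columns, with at most $k$ rows and columns and $s$ nonzero entries of modulus less than $2^h$. In each of the following settings, there is a mask whose collocation matrix simulates $M$ with loss $(k2^h)^{O(1)}$:*

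1. *uniform B-spline patches of any fixed degree $p\ge1$ and fixed rational rate $r>1$, with $n=O((kh)^2)$;*
2. *uniform B-spline solids, under the same assumptions, with $n=O((sh)^{3/2})$;*
3. *bicubic T-splines on $\mathcal T_R$, with $n=O(sh)$ control points and $O(n)$ visible pixels.*

*The mask can be constructed, and $U$ and $V$ can be applied to a vector, in $O(n)$ arithmetic operations.*

**Proof:** Cases 1 and 2 follow from Lemmas 4 and 5, and case 3 is Lemma 6. In each case, $U$ and $V$ are products of boundedly many explicit factors. Every factor has $O(n)$ nonzero entries, or is the inverse of a triangular matrix with $O(n)$ nonzero entries. $\Box$

The theorem restricts every fitting algorithm, iterative or direct. Say that an algorithm *halves the error* if, given the list of visible pixels and $Q$, it returns $P$ with $\|A(P-P^*)\|\le\frac12\|AP^*\|$.

**Theorem 2.** *Let $\theta\ge1$, and fix one of the three settings of Theorem 1. Suppose that, for every constant $C$, the error can be halved in $O(n^\theta)$ arithmetic operations whenever $\sigma(A)\ge n^{-C}$.*

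*Consider consistent systems $Mx=b$, with $M$ as in Theorem 1, whose entries and $1/\sigma(M)$ are bounded by a fixed power of $k$. Then an $x$ with $\|Mx-b\|\le\varepsilon\|b\|$ can be found in*
$$\widetilde O(k^{2\theta}),\qquad\widetilde O(s^{3\theta/2}),\qquad\widetilde O(s^\theta)$$
*arithmetic operations in settings 1, 2 and 3, respectively. Here $\widetilde O$ hides powers of $\log(k/\varepsilon)$.*

**Proof:** We have $h=O(\log k)$, and we may take $n\ge k$. By Theorem 1 and Eq. (4), $\Gamma$ and $1/\sigma(A)$ are polynomial in $n$. The vector $Q=U(b,0)^T$ lies in the range of $A$.

Apply the algorithm $O(\log(\Gamma/\varepsilon))$ times to the current residual, and add the corrections. This gives $P$ with $\|AP-Q\|\le\varepsilon\Gamma^{-2}\|Q\|$. By Eq. (3), the first block $x$ of $VP$ satisfies
$$\|Mx-b\|\le\Gamma\|AP-Q\|\le\varepsilon\|b\|.\qquad\Box$$

**Remark 2.** Let $\omega>2$ be an exponent achievable for matrix multiplication. For patches, nested dissection applied to $A^TA+\delta I$, with small $\delta>0$, halves the error in $O(n^{\omega/2})$ operations [17]. By Theorem 2, any smaller exponent would solve the dense systems of that theorem with exponent below $\omega$. Similarly, an exponent below $4/3$ for solids, or below $2$ for T-splines, would beat the $O(s^2)$ bound of conjugate gradients on the sparse ones. These statements are reductions, not unconditional lower bounds.

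For the iterative format (1), the bounds are unconditional.

**Theorem 3.** *Consider uniform B-spline patches or solids with fixed degree $p\ge1$ and fixed rational rate $r$.*

*(a) If $r<1$, or if $r=1$ and $p$ is odd, then $\tau(A,\Lambda)=O(1)$ for every mask. If $r=1$ and $p$ is even, then $\tau(A,\Lambda)=O(n^2)$.*

*(b) If $r>1$, then $\tau(A,\Lambda)\le e^{O(n)}$ for every mask.*

*(c) If $r>1$, there is $c>0$ such that, for all large $N$, some mask satisfies*
$$\tau(A,W)\ge e^{cn}$$
*for every symmetric $W$ with fewer than $cn^2$ nonzero entries, including $W=\Lambda$. On this mask, there is an image equal to $1$ at one visible pixel and $0$ at the others, for which every least-squares fit has modulus at least $e^{cn}$ at some missing pixel.*

**Proof:** (a) It suffices to bound a right inverse of the univariate collocation matrix without holes. Tensor products and selection of columns then give a right inverse of $A$, and Eq. (2) applies.

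Let $r<1$. Choose a constant integer $F$ with $r(F+p)+1\le F$. Given a pixel, take an open interval of length $F+p$ with integer ends that contains it, and translate it to $(0,F+p)$. Its lattice points $x_0<\dots<x_{m-1}$ satisfy $m\le F$ and are more than one apart. The indices
$$i_\nu=\min\{\lceil x_\nu\rceil-1,\ F-m+\nu\}$$
increase strictly and lie in $[0,F-1]$. Since $x_\nu<F+p-(m-1-\nu)$, all offsets lie in $(0,p+1)$.

Hence some spline supported in $[0,F+p]$ equals $1$ at the given pixel and $0$ at all others. Because $r$ is rational, finitely many such splines suffice up to translation. They give a banded, bounded right inverse.

For $r=1$, the matrix is convolution with the Euler–Frobenius polynomial $\sum_{j=1}^p\varphi_0(j)z^{j-1}$. Its zeros are simple and negative, and $-1$ is a zero exactly when $p$ is even [18]. Factor the convolution into rectangular bidiagonal matrices. A zero $\zeta\ne-1$ gives a factor with a right inverse of norm at most $\big||\zeta|-1\big|^{-1}$. The zero $-1$ gives one with a right inverse of norm $O(N)$. Thus $\sigma(A)^{-1}$ is $O(1)$ for odd $p$, and $O(N^d)$ for even $p$.

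(b) We have $\|A\|=O(1)$, and $aA$ is an integer matrix for some constant integer $a$. The product of the nonzero eigenvalues of $a^2A^TA$ is, up to sign, a coefficient of its characteristic polynomial, so it is at least $1$. Therefore $\sigma(A)\ge e^{-O(n)}$, and Eq. (2) applies.

(c) Put $K=\lfloor(N-w)/T\rfloor$. In the grid $\{0,\dots,K\}^d$, choose a winding path of $2J$ disjoint, consecutively adjacent blocks, with $J=\Theta(n)$. The blocks have size $3\times3$ if $d=2$, and $3\times3\times1$ if $d=3$.

Give each block an entry corner and a different exit corner, so that each exit is adjacent to the next entry. This is possible because at least two corners face the next block. Build a grid system $G$ as follows.

* Put a vertex row on the first entry, and join each exit to the next entry by an edge row.
* In each of the first $J$ blocks, pin the center, and join the seven boundary vertices other than the exit by six edge rows. Add the row of the square containing the center and the exit. This defines the exit as twice the entry.
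* In each of the last $J$ blocks, join all nine vertices by a spanning tree of edge rows.
* Pin all unused vertices.

The system $G$ is square and nonsingular, being triangular in a suitable order. Let $G'$ be $G$ without the row on the first entry. For any right-hand side of $G'$, set the last exit to zero and solve backwards. Each block halves or copies the value passed to it, and adds at most a constant times the maximum norm of the right-hand side. Hence $G'$ has a right inverse of norm $n^{O(1)}$.

Take the mask that Lemma 4 assigns to $G$. Discard the zero columns as in that lemma, and restrict $W$ accordingly. This does not change $AWA^T$, and $A$ becomes square and nonsingular.

Let $e$ be the indicator vector of the pixel of the first entry, and put $v=A^{-1}e$. The spline with coefficients $v$ has modulus $\Theta(2^J)$ at the $9J$ nodes of the last $J$ blocks, and modulus $O(2^J)$ on all of $X^d$. This proves the assertion about the fit. By Lemma 3(a) and the partition of unity, $\|v\|_\infty=O(2^J)$, and at least $9J$ entries of $v$ have modulus $\Omega(2^J)$.

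Apply Lemma 4 and Eq. (4) to $G'$. They show that $A$, without the row indicated by $e$, has a right inverse of norm $n^{O(1)}$. Insert a zero column into this right inverse to obtain a matrix $Z$ with $Ze=0$. Then $AZ=I-eu^T$ for a vector $u$ with $u^Te=1$ and $\|u\|\le n^{O(1)}$. That is,
$$A^{-1}=vu^T+Z.$$

Suppose $\tau=\tau(A,W)$ is finite, and put $H=AWA^T$. Since $\|(I-H)^\tau\|\le\frac12$, the eigenvalues of $H$ lie in $[1/(2\tau),2]$. From $W=A^{-1}HA^{-T}$, we obtain
$$W_{ij}=(u^THu)\,v_iv_j+O(n^{O(1)}2^J),\qquad u^THu\ge\frac1{2\tau}.$$
If $\tau\le2^{J/2}$ and $N$ is large, the first term dominates whenever $v_i$ and $v_j$ are among the large entries. Then $W$ has at least $81J^2$ nonzero entries. Since $J=\Theta(n)$, part (c) follows. $\Box$

**Remark 3.** Theorems 1, 2 and 3(c) also hold with Bézier end conditions. It suffices to translate the mask by a multiple of $q$, to distance at least $p$ from the boundary.

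**Remark 4.** It matters that the holes cut knot cells. If $r\ge p+1$ and the mask consists of all pixels in a union of closed cells, then each of these cells stably determines the control points acting on it. Hence $\sigma(A)^{-1}$ and $\tau(A,\Lambda)$ are bounded, however large the null space of $A$ is.

## 3. Example

In this section, we carry out the construction exactly for bicubic patches with two pixels per knot span. Here $w=2$ and $T=5$, and $X$ consists of the five pixels in each window $[5j,5j+2]$. A symmetric choice makes balancing unnecessary: take $a_j=5j+1$, and let $b_j$ be the midpoint of $a_{j-1}$ and $a_j$.

The spline that equals $1$ at $a_j$ and $0$ on the rest of $X$ has the nonzero coefficients
$$\tfrac13(34,\,-11,\,10,\,-11,\,34).$$
This is checked with the B-spline values $\frac16(1,4,1)$ at knots and $\frac1{48}(1,23,23,1)$ at midpoints. At distance $5/2$ from $a_j$, its value is $(23\cdot34-11)/144=257/48$. So Eq. (5) becomes
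$$f(b_j)=\tfrac{257}{48}\big(f(a_{j-1})+f(a_j)\big)+\rho_j(f),\qquad g_j=(-1)^j.$$

Take $K=98$. The image has $985\times985$ pixels, and the patch has $495\times495$ control points. The grid holds $33^2=1089$ blocks, and we let all of them double their input, as in the proof of Theorem 3(c). The mask then has exactly $495^2$ visible pixels.

Give the value $1$ to the pixel of the first entry and $0$ to the other visible pixels. The fit then reaches modulus $2^{1089}$ inside a hole, so $\sigma(A)\le2^{-1089}$. Every nonzero entry of $A$ is at least $48^{-2}$, so $A\Lambda A^T$ has a positive eigenvalue of at most $48^2\cdot2^{-2178}$. The halving time of LSPIA on this mask therefore exceeds $10^{650}$.

Without holes, the mask contains $X^2$, and the halving time is bounded independently of $K$.

## 4. Conclusions

For uniform B-spline patches and solids of fixed degree, sampled at a fixed rational rate above one pixel per span, the convergence theorem of Ref. [1] admits no better bound over all holes than $e^{\Theta(n)}$ iterations per halving. Sparse symmetric weights do not remove the lower bound.

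Other methods, such as conjugate gradients, multigrid and direct factorization, fall under the reductions of Theorem 2. In particular, a nearly linear algorithm for fitting images with holes on arbitrary T-meshes would solve all polynomially conditioned sparse systems with polynomially bounded integer entries in nearly linear time.

Our masks are adversarial, and our T-mesh is strongly unbalanced. Guarantees better than these worst cases must therefore use the geometry of the holes, as in Remark 4.

## References

[1] H. Lin, Q. Cao, X. Zhang, The convergence of least-squares progressive iterative approximation with singular iterative matrix, arXiv:1707.09109.

[2] C. Deng, H. Lin, Progressive and iterative approximation for least squares B-spline curve and surface fitting, Computer-Aided Design 47 (2014) 32–44.

[3] H. Lin, Z. Zhang, An efficient method for fitting large data sets using T-splines, SIAM J. Sci. Comput. 35 (2013) A3052–A3068.

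[4] H. Lin, H. Bao, G. Wang, Totally positive bases and progressive iteration approximation, Comput. Math. Appl. 50 (2005) 575–586.

[5] D. Rios, B. Jüttler, LSPIA, (stochastic) gradient descent, and parameter correction, J. Comput. Appl. Math. 406 (2022) 113921.

[6] N.-C. Wu, C.-Z. Liu, Asynchronous progressive iterative approximation method for least-squares fitting, arXiv:2211.06556.

[7] V. Coppé, D. Huybrechs, Efficient function approximation on general bounded domains using splines on a Cartesian grid, arXiv:1911.07894.

[8] F. de Prenter, C. V. Verhoosel, G. J. van Zwieten, E. H. van Brummelen, Condition number analysis and preconditioning of the finite cell method, arXiv:1601.05129.

[9] C. de Boor, On bounding spline interpolation, J. Approx. Theory 14 (1975) 191–203.

[10] R. Kyng, P. Zhang, Hardness results for structured linear systems, Proc. FOCS 2017, 684–695.

[11] D. A. Spielman, S.-H. Teng, Nearly-linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, arXiv:cs/0607105.

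[12] W. F. McColl, Planar crossovers, IEEE Trans. Comput. C-30 (1981) 223–225.

[13] P. Eades, A. Symvonis, S. Whitesides, Three-dimensional orthogonal graph drawing algorithms, Discrete Appl. Math. 103 (2000) 55–87.

[14] W. J. Gordon, Blending-function methods of bivariate and multivariate interpolation and approximation, SIAM J. Numer. Anal. 8 (1971) 158–177.

[15] C. de Boor, Total positivity of the spline collocation matrix, Indiana Univ. Math. J. 25 (1976) 541–551.

[16] T. W. Sederberg, D. L. Cardon, G. T. Finnigan, N. S. North, J. Zheng, T. Lyche, T-spline simplification and local refinement, ACM Trans. Graph. 23 (2004) 276–283.

[17] R. J. Lipton, D. J. Rose, R. E. Tarjan, Generalized nested dissection, SIAM J. Numer. Anal. 16 (1979) 346–358.

[18] I. J. Schoenberg, Cardinal Spline Interpolation, SIAM, Philadelphia, 1973.
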